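# Stable Belief Propagation and Linear-Degree Sum-of-Squares on Locally Sparse Networks, with Applications to Minimum Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the minimum dominating set (MDS) size of a given network needs a certificate. We show that stability of belief propagation (BP) limits what sum-of-squares (SoS) certificates can achieve. Take a locally sparse network on $N$ nodes, such as an Erdős–Rényi (ER) network or a configuration-model network with uniformly integrable degrees. Take a BP fixed point that is stable in the Kesten–Stigum sense and whose nonzero link probabilities are bounded below. We prove that for every $\varepsilon>0$ there is $\delta>0$ such that a pseudo-distribution of degree $\delta N$ reproduces its marginals within $\varepsilon$ at all but $\varepsilon N$ nodes. Neither regularity nor large degree is assumed. Hence a stable fixed point of the MDS equations with occupation fraction $w$ prevents degree $\delta N$ from certifying more than $(w+\varepsilon)N$, whatever its entropy. On ER networks we also obtain linear-degree pseudo-colourings with approximately the link statistics of a block model, everywhere below the Kesten–Stigum threshold. On random bipartite networks with degrees $a\ge b\ge3$ we determine exactly when SoS of small linear degree can improve on the linear programming bound for the MDS density.

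**Keywords:** dominating set · belief propagation · Kesten–Stigum threshold · sum-of-squares · random networks

## 1 Introduction

A set of nodes dominates a network if every other node has a neighbour in it. Zhao, Habibulla and Zhou [1] studied the smallest such set on ER, regular and scale-free random networks. Their leaf-removal process finds an optimum when it leaves no core. When a core remains, they estimate the optimum by solving BP equations and locating the point where the entropy vanishes. They ask how the structure of this theory is connected with the complexity of the random MDS problem.

The two methods give different kinds of answer. Leaf removal proves a lower bound for the network at hand. A negative entropy is a statement about an ensemble and gives no proof for an individual network. The standard general source of such proofs is the SoS hierarchy [2,3]. Its level of degree $D$ is a semidefinite program of size $N^{O(D)}$, and its low levels contain the linear programming and spectral bounds.

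It is widely expected that such methods fail whenever BP has a locally stable fixed point describing the structure they are trying to exclude [4,5]. The stability condition is that of Kesten and Stigum [6]. Linear-degree SoS lower bounds are known for constraints that support pairwise uniform distributions [7–10], where correlations vanish after one step.

Less is known for problems on networks of constant mean degree. There are sharp results for programs of degree two in the node variables [11,12], a degree-four bound for the maximum cut [13], and a constant-degree bound for independent sets which loses a factor $D^4$ [14]. Kunisky and Yu [12] showed, conditionally on a conjecture about random lifts, that no polynomial-time certificate improves on the density $1/(d+1)$ for domination in random $d$-regular networks. Yu [15] supported that conjecture for polynomial threshold tests of logarithmic degree.

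In this work we prove the expected principle for SoS of linear degree. It holds on all locally sparse networks, with an arbitrarily small error in the marginals, provided the link probabilities are bounded below. Section 2 states the theorem and derives its consequence for the equations of [1]. The proof has three steps.

- In Sec. 3 we perturb a stable model so that its correlations decay at any prescribed exponential rate.
- In Sec. 4 we perturb it again so that correlations along long walks cancel exactly.
- In Sec. 5 we show that every such model on a sparse network defines a pseudo-distribution of linear degree.

Section 6 gives unconditional results for ER, regular and biregular networks.

## 2 Local Models and Pseudo-Distributions

### 2.1 Local Models and Their Stability

A network $W$ is a finite simple graph, and $\partial i$ is the set of links at node $i$. A *walk of $\ell$ steps* is a sequence $\gamma=(e_0,\dots,e_\ell)$ of links traversed consecutively without backtracking.

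A *local model* gives each link $e$ a finite probability space $(\Omega_e,\pi_e)$ with positive atoms. It gives each node $i$ a law $\nu_i$ on $\prod_{e\in\partial i}\Omega_e$ with marginals $\pi_e$. The beliefs at a BP fixed point have this form. Factor graphs are included, since they are networks too.

Let $H_e\subset L^2(\pi_e)$ be the functions of mean zero. For distinct $e,e'\in\partial i$ define the contraction $P_{ee'}:H_{e'}\to H_e$ by
$$\langle a,P_{ee'}b\rangle=\mathbb E_{\nu_i}[a(\sigma_e)\,b(\sigma_{e'})].$$
This is the linearized BP update. If the message arriving along $e'$ is multiplied by $1+tb$, then the message leaving along $e$ is multiplied by $1+tP_{ee'}b+O(t^2)$, up to normalization. Put
$$P_\gamma=P_{e_0e_1}\cdots P_{e_{\ell-1}e_\ell},\qquad S_\ell(e)=\sum_{\gamma:\ e_0=e}\|P_\gamma\|^2,$$
where the sum is over walks of $\ell$ steps. Then
$$S_{\ell+m}(e)\le S_\ell(e)\max_{e'}S_m(e').\tag{1}$$
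The model is *$(A,\kappa)$-stable* if $S_\ell(e)\le A^2\kappa^{2\ell}$ for all $e$ and $\ell$. For $\kappa<1$ this is a uniform form of the Kesten–Stigum condition.

### 2.2 The Main Theorem

Let $V_k$ be the span of the functions that depend on at most $k$ link labels. A *pseudo-distribution of degree $2k$* is a linear functional $\tilde{\mathbb E}$ on $V_{2k}$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\varphi^2\ge0$ for all $\varphi\in V_k$. Its restriction to any $k$ links is a probability distribution. Distances between distributions are in total variation.

A network is *$(s,\eta)$-sparse* if every nonempty set $U$ of at most $s$ nodes spans at most $(1+\eta)(|U|-1)$ links. If $s\ge1/\eta$, its girth exceeds $1/\eta$.

**Theorem 1.** *Fix $\Delta\ge3$, $p>0$, $A$, $\kappa\in(0,1)$ and $\varepsilon>0$. There are $\eta,\delta,s_0>0$ with the following property. Let $W$ have maximum degree at most $\Delta$ and be $(s,\eta)$-sparse with $s\ge s_0$. For every $(A,\kappa)$-stable local model on $W$ whose link atoms are at least $p$, there is a pseudo-distribution of degree at least $\delta s$ whose marginal on every $\partial i$ is within $\varepsilon$ of $\nu_i$.*

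Random networks have hubs, short cycles and atypical regions, so we also need an averaged statement. Call a sequence $W_N$ *locally sparse* if for every $\varepsilon>0$ there is $\Delta$ such that the following holds for every $\eta>0$. For some $\zeta>0$ and all large $N$, one can delete at most $\varepsilon N$ links, including all links at nodes of degree above $\Delta$, and obtain a $(\zeta N,\eta)$-sparse network.

A sequence of local models on $W_N$ is *admissible* if, for each $\Delta$, the atoms on links whose ends have degree at most $\Delta$ are bounded below uniformly in $N$. It is *stable on average* if
$$\inf_\ell\ \limsup_{N\to\infty}\frac1N\sum_eS_\ell(e)=0 .$$
For random networks, hypotheses and conclusions are understood to hold with high probability.

**Theorem 2.** *Let $W_N$ be locally sparse, with admissible local models that are stable on average. For every $\varepsilon>0$ there are $\delta>0$ and $\Delta$ such that the following holds for large $N$. There is a pseudo-distribution of degree at least $\delta N$ for which all but $\varepsilon N$ nodes $i$ have degree at most $\Delta$ and have marginal on $\partial i$ within $\varepsilon$ of $\nu_i$.*

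*Proof from Theorem 1.* Put $\varepsilon'=\varepsilon/6$ and take $\Delta$ from local sparsity for $\varepsilon'$. Choose $\ell$ with $\sum_eS_\ell(e)\le\varepsilon'N$, and delete the at most $2\varepsilon'N$ links with $S_\ell(e)>1/2$. Delete the links at nodes of degree above $\Delta$ as well, and replace each $\nu_i$ by its marginal on the remaining links.

Deletion only removes walks. By (1), the remaining model is $(A,2^{-1/(2\ell)})$-stable with $A=A(\Delta,\ell)$. Take $\eta$ from Theorem 1, and complete the deletions that make the network $(\zeta N,\eta)$-sparse. At most $3\varepsilon'N$ links have been deleted in all, so at most $\varepsilon N$ nodes have lost a link. Apply Theorem 1 and give the deleted links constant labels. ∎

### 2.3 Dominating Sets

Let $c_i\in\{0,1\}$ be the occupation state of $i$, and put $X_i=c_i+\sum_{j\sim i}c_j$. The degree-$D$ SoS bound $\Gamma_D(W)$ is the minimum of $\tilde{\mathbb E}\sum_ic_i$ over linear functionals on polynomials of degree at most $D$, taken modulo $c_i^2=c_i$, that satisfy
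$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}[g^2]\ge0,\qquad \tilde{\mathbb E}[(X_i-1)g^2]\ge0$$
whenever the degrees permit. No SoS proof of degree $D$ certifies an MDS size above $\Gamma_D(W)$.

Suppose the label of each link $ij$ is a pair of proposed states for $i$ and $j$. Define $\tilde c_i=1$ if some link at $i$ declares $i$ occupied, or if no link at $i$ declares its other end occupied. Otherwise put $\tilde c_i=0$.

**Lemma 1.** *For such labels, under the hypotheses of Theorem 2, every $\varepsilon>0$ admits $\delta>0$ such that, for large $N$,*
$$\Gamma_{\delta N}(W_N)\le\sum_i\mathbb E_{\nu_i}\tilde c_i+\varepsilon N .$$

*Proof.* Apply Theorem 2 with $\varepsilon/2$. Substitute $c_i=\tilde c_i$ at nodes of degree at most $\Delta$, and $c_i=1$ elsewhere. This is a dominating set for every labelling, and each $c_i$ depends on at most $\Delta$ links.

At a node of degree at most $\Delta$, the function $X_i-1$ is nonnegative and depends on boundedly many links, so it is the square of a function of those links. At any other node it equals $\sum_{j\sim i}c_j^2$. All the constraints therefore follow from positivity on squares. The bound on the objective follows from the marginals. ∎

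In [1] a dominating set has weight $e^{-x\sum_i c_i}$, and the messages are $q_{j\to i}^{(c_j,c_i)}$. Put $\lambda=e^{-x}$, $u=q^{(1,0)}/q^{(0,1)}$ and $v=q^{(0,0)}/q^{(0,1)}$. The BP equations of [1] become
$$u_{j\to i}=\lambda\prod_{k}\frac{1+u_{k\to j}}{u_{k\to j}+v_{k\to j}},\qquad v_{j\to i}=1-\prod_k\frac{v_{k\to j}}{u_{k\to j}+v_{k\to j}},\tag{2}$$
where $k$ runs over the neighbours of $j$ other than $i$.

**Theorem 3.** *Fix $x$. Let $W_N$ be locally sparse, and suppose that (2) has fixed points, with occupation fractions $w_N$, that are stable on average. For every $\varepsilon>0$ there is $\delta>0$ such that $\Gamma_{\delta N}(W_N)\le(w_N+\varepsilon)N$ for large $N$.*

*Proof.* Since $0\le v\le1$, Eq. (2) gives $\lambda\le u_{j\to i}\le\lambda(1+1/\lambda)^{d_j-1}$, where $d_j$ is the degree of $j$. It also gives $v_{j\to i}=0$ or $v_{j\to i}\ge\lambda/(1+\lambda)$.

The four states of a link have weights $v_{i\to j}v_{j\to i}$, $u_{i\to j}$, $u_{j\to i}$ and $u_{i\to j}u_{j\to i}$. After impossible states are discarded, the beliefs are therefore admissible. Under $\nu_i$ we have $\tilde c_i=c_i$, so Lemma 1 applies. ∎

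## 3 Accelerating the Decay of Correlations

An *$\varepsilon$-extension* of a local model is another local model, together with maps $\Omega'_e\to\Omega_e$ that carry each $\nu_i'$ to within $\varepsilon$ of $\nu_i$.

Write $\pi^{\partial i}$ for the product of the link laws at $i$. For each pair $\{e,e'\}\subset\partial i$, let $k_{ee'}$ be a kernel with mean zero in each variable, and suppose $\sum\sup|k_{ee'}|\le\varrho<1$. Then
$$\nu_i'=(1-\varrho)\nu_i+\Big[\varrho+(1-\varrho)\sum k_{ee'}\Big]\pi^{\partial i}\tag{3}$$
is a probability law within $\varrho$ of $\nu_i$. It has the same link marginals, and its pair operators are $(1-\varrho)(P_{ee'}+k_{ee'})$. We call the case $k=0$ *adding noise $\varrho$*.

**Proposition 1.** *Given $\Delta,p,A,\kappa,\varepsilon$ as in Theorem 1, there are $p'>0$ and $A'$ with the following property. Every $(A,\kappa)$-stable model with atoms at least $p$, on a network of maximum degree at most $\Delta$, has an $(A',\kappa^{3/2})$-stable $\varepsilon$-extension with atoms at least $p'$.*

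The proof occupies this section. First add noise $\varrho=\varepsilon/2$, so that $\nu_i\ge\varrho\pi^{\partial i}$. The letter $C$ denotes constants depending only on the five given parameters.

We work on the universal covering tree of a component of $W$. All operators and constructions below commute with covering transformations, so they descend to $W$. On the tree, the laws $\nu_i$ define a Markov field $\sigma$ in which the two sides of a link are independent given its label. The distance between two links is the number of steps in the walk joining them.

### 3.1 The Covariance Operator

Let $\mathcal H=\bigoplus_eH_e$. Let $G^{(\ell)}$ be the block matrix with entries $P_\gamma$ between links at distance $\ell$, and zero entries elsewhere. Put $G(t)=\sum_\ell t^\ell G^{(\ell)}$ for $0\le t\le1$. Then $G=G(1)$ is the covariance operator of the field.

A *branch* is a link together with everything on one side of it. Define
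$$\|K\|_*=\|K\|+\sup_F\|[K,\mathbf 1_F]\|_{\rm HS},$$
where $F$ runs over branches and HS denotes the Hilbert–Schmidt norm. By the Leibniz rule this is a Banach algebra norm. We claim that
$$\|G^{(\ell)}\|_*\le C(\ell+1)\kappa^\ell.\tag{4}$$

A walk that leaves a branch passes through its base link $g$. The squared commutator norm is thus at most $C\sum_jS_j(g)S_{\ell-j}(g)$, which is enough for that term.

For the operator norm we use the argument of Haagerup's inequality [16]. Root the tree at a node. For $y\in\mathcal H$, let $y^{(j)}(g)$ be the sum of $\|P_\gamma\|\,\|y_e\|$ over the descendants $e$ of $g$ at distance $j$, where $\gamma$ joins $g$ to $e$. By Cauchy–Schwarz, $\sum_gy^{(j)}(g)^2\le A^2\kappa^{2j}\|y\|^2$. A walk is either monotone or turns at one pair of sibling links. Hence $|\langle y,G^{(\ell)}z\rangle|$ is at most
$$\sum_g\big(y^{(\ell)}(g)z^{(0)}(g)+y^{(0)}(g)z^{(\ell)}(g)\big)+\sum_{j+j'=\ell-1}\ \sum_{g,g'\text{ siblings}}y^{(j)}(g)z^{(j')}(g').$$
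A second use of Cauchy–Schwarz proves (4).

Let $P_i$ be the matrix with off-diagonal blocks $P_{ee'}$, for $e,e'\in\partial i$, and zero diagonal. Because of the noise, $I+tP_i\ge\varrho I$ on $\bigoplus_{e\in\partial i}H_e$. The inverse of $G(t)$ is the Bethe Hessian (compare [17]),
$$Q(t)=\sum_i(I+tP_i)^{-1}-I,$$
where each summand is extended by zero outside $\partial i$.

To check this, restrict the column of $G(t)$ indexed by $e$ to $\partial i$. The result is $I+tP_i$ applied to that column's entry on the link of $\partial i$ nearest to $e$. Each link other than $e$ is nearest for exactly one of its ends, and $e$ is nearest for both. Therefore $Q(t)G(t)=I$. In particular $\|Q(t)\|_*\le C$ and $G\ge I/C$.

### 3.2 A Nearby Covariance with Faster Decay

An operator has *range $m$* if its entries vanish at distances above $m$. For $\rho>1$ put
$$|K|_\rho=\inf\Big\{\sum_m\rho^m\|K_m\|_*:\ K=\sum_mK_m,\ K_m\text{ of range }m\Big\}.$$
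This is again a Banach algebra norm, and it dominates $\|K\|_*$. For sets of links $B,B'$ it gives
$$\|\mathbf 1_BK\mathbf 1_{B'}\|\le\rho^{-\operatorname{dist}(B,B')}|K|_\rho.\tag{5}$$
Put $\rho_1=\kappa^{-1.6}$ and $\rho_2=\kappa^{-1.7}$. Let $L$ be a large integer, and put $\tau=\kappa^{0.9L}$.

**Lemma 2.** *There is an integer $n$ of order $\kappa^{-0.8L}$ and a positive definite operator $G'$, whose inverse has range $n$, such that*
$$\|G'-G\|_*\le C\tau,\qquad |G'|_{\rho_1}\le e^{Cn}.$$

The important feature is that $n\tau\to0$ as $L\to\infty$.

*Proof.* As in Runge approximation of invertible matrix functions, we approximate a logarithmic derivative. Put $J(t)=\frac12\dot G(t)Q(t)$, and solve $\dot Y=JY$ with $Y(0)=I$. Both $G(t)$ and $Y(t)Y(t)^*$ solve $\dot Z=JZ+ZJ^*$ with $Z(0)=I$, so they are equal.

Define $J_L$ by keeping only the terms with $\ell\le L$ in $\dot G$, and let $Y_L$ be the corresponding solution. By (4),
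$$\|J\|_*\le C,\qquad\|J-J_L\|_*\le C\tau,\qquad |J_L|_{\rho_2}\le C\kappa^{-0.8L}.$$
Put $G^\sharp=Y_L(1)Y_L(1)^*$ and $Q^\sharp=(G^\sharp)^{-1}$. Gronwall's inequality, applied to $Y_L$ and to its inverse, gives
$$\|Q^\sharp-Q(1)\|_*\le C\tau,\qquad |G^\sharp|_{\rho_2},\ |Q^\sharp|_{\rho_2}\le M:=\exp(C\kappa^{-0.8L}).$$

Take a decomposition of $Q^\sharp$ of weight at most $2M$, keep the terms with $m\le n$, and symmetrize. The resulting operator $Q'$ satisfies
$$|Q'-Q^\sharp|_{\rho_1}\le2M(\rho_1/\rho_2)^n.$$
This is at most $M^{-2}$ when $n$ is a sufficiently large constant multiple of $\kappa^{-0.8L}$. For large $L$ we also have $M^{-2}\le\tau$. Neumann series in the two norms now give both estimates for $G'=(Q')^{-1}$. Positivity follows from $G\ge I/C$. ∎

### 3.3 Realizing the New Covariance

Let $B_e$ be the *window* of links within distance $n$ of $e$. In the *window model*, the label of $e$ is $\sigma|_{B_e}$, and the node laws are the joint laws of these labels. Denote its pair operators by $P^B$. Along any walk the windows form a Markov chain, so $P^B_\gamma$ is conditional expectation onto the first window.

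Let $\mathcal L_e$ be the space of *linear* functions $\sum_{g\in B_e}y_g(\sigma_g)$, with $y_g\in H_g$. Conditional expectation onto a window maps linear functions to linear functions. By taking adjoints, $P^B$ also preserves the complements $\mathcal L_e^\perp$ within the mean-zero functions.

On these complements, $P_\gamma^B=0$ for walks of at least $2n$ steps. Indeed, the first and last windows are then independent given $\sigma_{e_n}$, and every mean-zero function of $\sigma_{e_n}$ lies in $\mathcal L_{e_0}$.

Linear functions carry the actual covariance $\langle\cdot,\cdot\rangle$, given by $G$, and a second inner product $\langle\cdot,\cdot\rangle'$, given by $G'$. Both norms are equivalent to the norm of $\mathcal H$, with constant $C$.

**Lemma 3.** *There are isometries $R_e:(\mathcal L_e,\langle\cdot,\cdot\rangle')\to(\mathcal L_e,\langle\cdot,\cdot\rangle)$ such that, for adjacent links, the bilinear form*
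$$k_{ee'}(a,b)=\langle R_e^{-1}a,R_{e'}^{-1}b\rangle'-\langle a,b\rangle,\qquad a\in\mathcal L_e,\ b\in\mathcal L_{e'},$$
*has Hilbert–Schmidt norm at most $C\tau$.*

*Proof.* Fix a node $i$ and put $\mathcal L=\sum_{e\in\partial i}\mathcal L_e$. Write $\langle a,b\rangle'=\langle a,(I+E)b\rangle$ on $\mathcal L$. Then $\|E\|\le C\tau$.

For a node $j\ne i$, let $g(j)$ be its link towards $i$. The *innovations* at $j$ are the functions $\varphi-\mathbb E[\varphi\mid\sigma_{g(j)}]$, where $\varphi$ is linear in the other links at $j$. The Markov property gives an orthogonal decomposition
$$\mathcal L=\mathcal L^{\rm star}\oplus\bigoplus_{e\in\partial i}\mathcal L^e .$$
Here $\mathcal L^{\rm star}$ consists of the linear functions on $\partial i$, and $\mathcal L^e$ is spanned by the innovations in the branch that leaves $i$ through $e$.

Let $E_0$ retain only the diagonal blocks of $E$ on the spaces $\mathcal L^e$. The discarded blocks involving $\mathcal L^{\rm star}$ have bounded rank. The other discarded blocks connect different branches, so they are controlled by the commutator term in $\|G'-G\|_*$. Hence $\|E-E_0\|_{\rm HS}\le C\tau$.

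For $e\in\partial i$, filter $\mathcal L$ by the linear functions supported within distance $0,1,2,\dots$ of $e$, and split it into the successive orthogonal layers. Let $R_e$ be the block Cholesky factor of $I+E$ for these layers. Thus $R_e$ is the unique block upper triangular operator with positive definite diagonal blocks and $R_e^*R_e=I+E$. It preserves $\mathcal L_e$. Its restriction to $\mathcal L_e$ is determined by that initial segment of the filtration, so it does not depend on which end of $e$ was chosen as $i$.

The Cholesky factor $R^0$ of $I+E_0$ is the same for every $e\in\partial i$. It is the identity on $\mathcal L^{\rm star}$, and on each branch it is the factor for the layering by distance from $i$.

Finally, Cholesky factorization is Lipschitz in the Hilbert–Schmidt norm on $\{\|E\|\le1/2\}$, uniformly in the dimension. Along a segment in this set we have $\|R\|,\|R^{-1}\|\le2$, and
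$$\dot RR^{-1}+(\dot RR^{-1})^*=Z:=(R^*)^{-1}\dot ER^{-1}.$$
The strictly upper blocks of $\dot RR^{-1}$ are those of $Z$. The diagonal blocks satisfy $R_{jj}\dot R_{jj}+\dot R_{jj}R_{jj}=R_{jj}Z_{jj}R_{jj}$, where $R_{jj}$ has spectrum in $[1/2,2]$. So $\|\dot R\|_{\rm HS}\le C\|\dot E\|_{\rm HS}$.

It follows that $\|R_e-R^0\|_{\rm HS}\le C\tau$ for each $e\in\partial i$. Since $k_{ee'}(a,b)=\langle a,(R_eR_{e'}^{-1}-I)b\rangle$, the lemma follows. ∎

Extend $k_{ee'}$ by zero on the complements, and put $\hat P=P^B+k$. In the coordinates $R_e$, the linear block of $\hat P$ is orthogonal projection between windows for $\langle\cdot,\cdot\rangle'$. In particular $\|\hat P_{ee'}\|\le1$.

The inverse of $G'$ has no entries joining the two sides of a window, so these two sides are conditionally orthogonal given the window. The projections along a walk therefore compose to the single projection from its last window to its first. On linear functions this gives
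$$\|\hat P_\gamma\|\le C\|\mathbf 1_{B_{e_\ell}}G'\mathbf 1_{B_{e_0}}\|_{\rm HS}.$$
Each link lies in at most $e^{Cn}$ windows, and $\dim\mathcal L_e\le e^{Cn}$. Combining (5), Lemma 2 and the vanishing on the complements, we get
$$\sum_{\gamma:\ e_0=e}\|\hat P_\gamma\|^2\le e^{Cn}\kappa^{3.2\ell}\quad\text{for walks of }\ell\text{ steps}.\tag{6}$$

### 3.4 Clipping the Kernel

The kernel of $k_{ee'}$ is small in mean square, but (3) needs a uniform bound. Write the kernel as $\xi^Tk\xi'$, where $\xi,\xi'$ are orthonormal bases of $\mathcal L_e,\mathcal L_{e'}$, evaluated on independent windows.

Choose the bases from functions of the central link and from the innovations directed away from it. Their blocks are then martingale differences. Each block is bounded by $C$, because it depends on one star and star probabilities are at least $\varrho p^\Delta$. Hoeffding's lemma gives $\mathbb Ee^{\langle a,\xi\rangle}\le e^{C|a|^2}$, and likewise for $\xi'$.

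Apply this to $\xi$, linearize the resulting square with a standard Gaussian vector $g$, and apply it again to $\xi'$. We obtain
$$\mathbb Ee^{t\xi^Tk\xi'}\le\mathbb Ee^{Ct^2|k\xi'|^2}\le\mathbb Ee^{C't^2|k^Tg|^2}\le2\qquad\text{for }|t|\le1/(C''\tau).$$

Clip the kernel at $\pm\varrho/(4\Delta^2)$ and then centre it in each variable. The resulting kernel $\tilde k$ satisfies
$$\sup|\tilde k|\le\varrho/\Delta^2,\qquad\|\tilde k-k\|_{\rm HS}\le Ce^{-1/(C\tau)}.$$
Insert $\tilde k$ into the window model by (3). This gives an $\varepsilon$-extension of the original model.

Choose $\ell$ to be a constant multiple of $n$ for which (6) is at most $\kappa^{3\ell}/4$. There are at most $2\Delta^\ell$ walks of $\ell$ steps from a link. Replacing $k$ by $\tilde k$ therefore changes the square root of the sum in (6) by at most $e^{Cn-1/(C\tau)}$. Since $n\tau\to0$, this is below $\kappa^{1.5\ell}/2$ for large $L$.

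Fix such an $L$. The new model has $S_\ell(e)\le\kappa^{3\ell}$ for all $e$, so by (1) it is $(A',\kappa^{3/2})$-stable. Its windows have bounded size and its atoms are bounded below. This proves Proposition 1. ∎

## 4 Exact Cancellation of Long Walks

**Proposition 2.** *Given $\Delta,p,A,\varepsilon$, there are $L$ and $g_0$ with the following property. On a network of maximum degree at most $\Delta$ and girth above $g_0$, every $(A,\Delta^{-5})$-stable model with atoms at least $p$ has an $\varepsilon$-extension in which $P'_\gamma=0$ for all walks of $L$ steps.*

### 4.1 Markers and Wires

Fix a large $R$ and take $g_0=10R$. Colour the nodes with $q=q(\Delta,R)$ ordered colours so that nodes within distance $2R$ have different colours. A *marker* is a path with $2R$ links whose central node has the smallest colour on it. This use of local minima is borrowed from symbolic dynamics.

Two markers contained in one walk have centres more than $R$ apart along it. Moreover, a walk of $L=2(q+7)R$ steps contains a marker centred more than $5R$ steps from both ends. To find one, start in the middle and keep moving to a smaller colour within $R$ steps. This stops after at most $q$ moves.

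Give each marker an independent *wire* of additional labels. Let $e_-,e_+$ be its central links. Take a singular value decomposition of $P_{e_-e_+}$, with singular values $s_a\le1$. Each link of the arm containing $e_\pm$ carries one uniform sign for each basis vector of $H_{e_\pm}$. The signs are copied along each arm. At the centre, corresponding signs have correlation $-s_a$, and all other signs are independent.

The linear functions of a wire on a link thus form a copy of $H_{e_\pm}$. Their pair operator is the identity along an arm and $-P_{e_-e_+}$ at the centre.

We add two kinds of kernel to the model with wires.

1. **Terminals.** Let a marker end at node $i$ with link $e$, and let $e'$ be another link at $i$. Couple the wire on $e$ to $H_{e'}$. The coupling operator is the product of the $P$'s from the central link of that arm to $e'$.
2. **Jumps.** Let two markers have a path as their union, with centres at a distance in $(R,2R]$. Take the marker with the smaller central colour, and let $i$ be its end lying between the centres. At $i$, couple the two wires, each on the link that points to its own centre. The coupling operator is the product of the $P$'s along the segment between the centres.

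Each coupling contains at least $R$ factors, so its kernel is bounded by $C\Delta^{-5R}$. There are at most $CR\Delta^{4R}$ couplings at a node. For large $R$ they can all be inserted by (3), with $\varrho=\varepsilon$.

### 4.2 The Cancellation

The mean-zero functions on a link split into two parts. The first is the sum of $H_e$ and the linear functions of single wires. The second is spanned by the remaining products, each of which contains a wire sign.

The new pair operators preserve this splitting. The added kernels do not act on the second part. Since a wire has only $2R$ links, that part is annihilated along every walk of $2R$ steps.

On the first part, expand $P'_\gamma$ as a sum over *histories*, omitting the common factor $(1-\varrho)^L$. A history records, for each link of $\gamma$, either $H_e$ or one wire. It can enter a wire only while moving towards the centre, and leave it only while moving away from the centre.

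Suppose a history passes the centre of a wire more than $3R$ steps from both ends of $\gamma$. Then that marker is contained in $\gamma$. Indeed, an arm used through a terminal is traversed in full. A jump to or from this wire occurs more than $2R$ steps from the ends, so the centre of the other wire is passed too. The arm concerned then lies between two centres that have both been passed.

Two consecutively used markers contained in $\gamma$ can be connected in exactly one way. If their centres are at most $2R$ apart, this is a jump. Otherwise it is two terminals with a stretch in the spaces $H_e$ between them. In both cases the operator between the centres is the original product of $P$'s along $\gamma$.

Now fix a marker $I\subset\gamma$ centred more than $5R$ steps from both ends, and take a history that does not use it. Consider the last wire used before the centre of $I$, if there is one.

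- If its centre is passed within $2R$ of that of $I$, its marker lies in $\gamma$. The two centres are then more than $R$ apart, and a jump is available.
- Otherwise the history leaves that wire through a terminal before $I$ begins.

The same holds for the next wire. So $I$ can be inserted in a unique way.

Conversely, $I$ can be removed from any history that uses it. The neighbouring wires are then connected through terminals, because their centres are more than $2R$ apart.

Insertion replaces the factor $P$ at the centre of $I$ by $-P$ and leaves the rest of the product unchanged. The histories therefore cancel in pairs. This proves Proposition 2. ∎

## 5 Construction of the Pseudo-Distribution

**Proposition 3.** *Let $L\ge2$, $\eta=1/(32L)$ and $k=\lfloor\eta^2s/24\rfloor\ge1$. Suppose that a local model on an $(s,\eta)$-sparse network has $P_\gamma=0$ for all walks of $L$ steps. Then there is a pseudo-distribution of degree $2k$ with marginal exactly $\nu_i$ at every node of degree at most $k$.*

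We define local laws on closed sets, following [9,10], and expand them as in the loop series [18]. Positivity will come from a continuity argument instead of the orthogonalization used in [9,10].

### 5.1 Closed Sets

For a node set $U$, let $\partial U$ be the set of links with at least one end in $U$. Let $e(U)$ count those with both ends in $U$, and put
$$b(U)=(1+2\eta)|U|-e(U).$$
All node sets below have at most $s$ elements. Sparsity gives $b(U)\ge\eta|U|+1+\eta$ for nonempty $U$.

Call $U$ *closed* if no superset has smaller $b$. The empty set and single nodes are closed. Minimizing $b$ over the supersets of a set $X$ gives a closed superset of size at most $2|X|/\eta$.

Let $\pi=\prod_e\pi_e$. Let $f_i$ be the density of $\nu_i$ with respect to $\pi^{\partial i}$, and put $\mu_U=(\prod_{i\in U}f_i)\,\pi$.

**Lemma 4.** *Let $U$ be closed, let $U\subset U'$, and let $\chi$ depend on a set $T$ of links. Then*
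$$\chi^U:=\mathbb E_\pi\Big[\chi\prod_{i\in U'\setminus U}f_i\ \Big|\ \sigma_{\partial U}\Big]$$
*is a sum of functions, each depending only on $T\cap\partial U$ and on at most $|T\setminus\partial U|$ links with exactly one end in $U$. If $T\subset\partial U$, then $\chi^U=\chi$.*

*Proof.* Use the Hoeffding decomposition $f_i=\sum_{A\subset\partial i}f_{i,A}$, in which $f_{i,A}$ depends on the links of $A$ and has mean zero in each. The constant term is $1$, the one-link terms vanish, and the two-link terms are the kernels of the operators $P_{ee'}$.

Expand the product and consider a term $(A_i)$ with nonzero contribution. Call a link *internal* if it belongs to $A_i$ at both ends. Let $X$ be a connected component of $\{i:A_i\ne\emptyset\}$ under internal links, and let $m$ be its number of internal links.

Let $a$ count the links used by $X$ that lead to $U$, and let $t$ count the links of $T\setminus\partial U$ that it uses. A used link that is neither internal nor leads to $U$ must lie in $T$, since otherwise its integral vanishes. Hence
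$$y:=\sum_{i\in X}(|A_i|-2)\le2m+a+t-2|X|.$$

Consider the maximal chains of nodes with $|A_i|=2$, joined by internal links outside $T$. Integrating along a chain produces the kernel of some $P_\gamma$, so every chain has fewer than $L$ nodes. No chain closes on itself, because the girth exceeds $L$.

There are at most $y$ nodes with $|A_i|\ge3$, and they supply at most $3y$ chain ends. There are at most $a+2t$ other chain ends. Consequently
$$|X|\le y+\tfrac L2(3y+a+2t)\le2L(y+a+t).$$

Put $h=m+a-|X|$. Then $y+a\le2h+t$, and so $|X|\le4L(h+t)$. Closedness gives $h\le2\eta|X|\le(h+t)/4$, that is, $h\le t/3$.

If $t=0$ this forces $|X|\le0$, so no such component exists. This proves the last assertion. If $t\ge1$, connectedness gives $m\ge|X|-1$, whence $a\le1+t/3$. Since $a$ is an integer, $a\le t$. Different components use different links of $T$, and summing over components proves the first assertion. ∎

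Taking $U=\emptyset$ shows that each $\mu_{U'}$ is a probability measure. For $\chi$ depending on a set $T$ of at most $2k$ links, define
$$\tilde{\mathbb E}\chi=\mu_U(\chi),\qquad U\text{ closed},\quad T\subset\partial U,\quad|U|\le s/2.$$
Such a set exists. Two choices give the same value, by Lemma 4 applied to their union.

Define $\tilde{\mathbb E}$ on $V_{2k}$ by summing these values over Hoeffding components. This is linear and agrees with the displayed formula. Since single nodes are closed, the node marginals are $\nu_i$.

### 5.2 Positivity

Replace every $f_i$ by $1+\theta(f_i-1)$, for $0\le\theta\le1$. The hypothesis of Proposition 3 is preserved, and we obtain functionals $\tilde{\mathbb E}_\theta$ that are continuous in $\theta$. At $\theta=0$ the form $\tilde{\mathbb E}_\theta[\varphi\psi]$ on $V_k$ is positive definite. It suffices to prove that it is nondegenerate for every $\theta<1$. No eigenvalue can then cross zero, and the form at $\theta=1$ is positive semidefinite.

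Let $\varphi\in V_k$ be nonzero, with Hoeffding decomposition $\sum_T\varphi_T$. Choose $S$ maximal under inclusion among the sets with $\varphi_S\ne0$. Take a closed set $U$ that contains both ends of every link of $S$, with $|U|\le4k/\eta$.

For each $T$, take a closed set $U'$ containing $U$ and the ends of $T$, with $|U'|\le12k/\eta^2\le s/2$. Form $\varphi_T^U$ as in Lemma 4, and put $\psi=\sum_T\varphi_T^U$. By that lemma, $\psi$ is a sum of functions of at most $k$ links of $\partial U$. So $\psi\in V_k$, and the definitions give
$$\tilde{\mathbb E}_\theta[\varphi\psi]=\sum_T\mu_U(\varphi_T^U\psi)=\mu_U(\psi^2).$$

If $T\ne S$ and $\varphi_T\ne0$, then $T$ omits some link of $S$. That link has both ends in $U$, so $\varphi_T^U$ does not depend on it. Also $\varphi_S^U=\varphi_S$. The $S$-component of $\psi$ is therefore $\varphi_S$, and $\psi\ne0$.

For $\theta<1$ the measure $\mu_U$ has full support, so $\mu_U(\psi^2)>0$. The form is nondegenerate, and Proposition 3 is proved. ∎

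### 5.3 Proof of Theorem 1

Choose $m$ with $\kappa^{(3/2)^m}\le\Delta^{-5}$. Apply Proposition 1 $m$ times and Proposition 2 once, each time with error $\varepsilon/(m+1)$. The resulting $L$ and $g_0$ depend only on the parameters of the theorem.

Choose $\eta\le1/(32L)$ and $s_0$ so that the girth exceeds $g_0$ and the integer $k$ of Proposition 3 is at least $\Delta$. That proposition gives a pseudo-distribution on the extended labels. Each original label is a function of one extended label, so passing to the original labels preserves the degree. ∎

## 6 Results on Random Networks

### 6.1 Local Sparsity

ER networks of fixed mean degree are locally sparse. So are configuration-model networks with uniformly integrable degrees and order $N$ links, after loops and repeated links are erased. This includes scale-free networks with decay exponent above $2$. It also includes uniformly random regular and biregular networks, since the configuration model is then simple with probability bounded below.

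The proof is the usual first-moment count. Delete the links at nodes whose degree (prescribed degree, in the configuration model) exceeds a large $\Delta$. These are fewer than $\varepsilon N/2$ links. Any $m\le N/C$ specified links then remain with probability at most $(C/N)^m$.

The expected number of sets of $u$ nodes spanning at least $(1+\eta/2)u$ links is thus at most $[C'(u/N)^{\eta/2}]^u$. The sum over $u\le\zeta N$ tends to zero when $\zeta$ is small. This gives the sparsity inequality for $u\ge2(1+\eta)/\eta$. Smaller sets span forests once the $o(N)$ links on short cycles are deleted.

### 6.2 Results on Erdős–Rényi Networks

**Corollary 1.** *Let $W$ be an ER network of mean degree $c$. Let $M$ be a reversible stochastic matrix with positive stationary law $\mu$, whose nontrivial eigenvalues have modulus at most $\theta$, where $c\theta^2<1$. For every $\varepsilon>0$ there is $\delta>0$ such that, with high probability, $W$ has a pseudo-distribution of degree $\delta N$ on node colourings with the following property. For all colours $\alpha,\beta$, the pseudo-expected number of ordered adjacent pairs coloured $(\alpha,\beta)$ is within $\varepsilon N$ of $cN\mu_\alpha M_{\alpha\beta}$.*

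*Proof.* Label each link by the colours of its ends. Under $\nu_i$, draw the colour of $i$ from $\mu$, and then draw the colours of its neighbours independently from $M$. Then $\|P_\gamma\|\le\theta^{\ell-1}$. There are $(c^{\ell+1}+o(1))N$ walks of $\ell$ steps, so the model is stable on average.

Apply Theorem 2, and read the colour of each non-isolated node from one of its links. A link agrees with the colours of its ends unless the labels at one of those ends are inconsistent. At a non-exceptional node this has small probability. By uniform integrability of the degrees, the exceptional nodes carry a small fraction of the links. ∎

For example, when $c<(q-1)^2$, degree $\delta N$ cannot exclude a $q$-colouring with $\varepsilon N$ monochromatic links.

The next consequence uses only pairwise independence, in the spirit of [10].

**Corollary 2.** *For every $\varepsilon>0$ and all sufficiently large $c$ there is $\delta>0$ such that, with high probability, an ER network has $\Gamma_{\delta N}\le(1+\varepsilon)N/c$, while its MDS size is at least $(1-\varepsilon)N\ln c/c$.*

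*Proof.* Put $d_0=\lfloor c-c^{2/3}\rfloor$ and $r=1/(d_0-1)$. Let the two states on a link be independent Bernoulli$(r)$ variables. At an occupied node, or a node of degree below $d_0$, take the neighbours independent.

At an empty node of degree $d\ge d_0$, choose an exchangeable law whose number of occupied neighbours lies in $\{1,\dots,d\}$, with mean $dr$ and variance $dr(1-r)$. Such a law exists. The smallest possible variance is at most the binomial one, and the largest is $(dr-1)d(1-r)\ge dr(1-r)$.

The neighbours are then pairwise independent given the central state. So $P_{ee'}$ only transmits the state of the shared node, and $P_\gamma=0$ after two steps. Lemma 1 gives a density at most $r+\Pr[\mathrm{Poisson}(c)<d_0]$, up to an arbitrarily small error. This quantity is $(1+o(1))/c$ as $c\to\infty$.

The expected number of dominating sets of density $w$ is
$$\exp N\big[-w\ln w-(1-w)\ln(1-w)+(1-w)\ln(1-e^{-cw})+o(1)\big].$$
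The exponent is negative at $w=(1-\varepsilon)\ln c/c$ when $c$ is large. ∎

### 6.3 Results on Regular and Biregular Networks

Let $W$ be a uniformly random bipartite network whose two sides have degrees $a\ge b\ge3$. Give the nodes of degree $a$ the weight $r_1=(a-1)/(ab-1)$, and the nodes on the other side the weight $r_2=(b-1)/(ab-1)$. Write $r(i)$ for the weight of node $i$. Every closed neighbourhood has total weight $1$, so
$$\sum_ic_i-w_{\rm LP}N=\sum_ir(i)(X_i-1),\qquad w_{\rm LP}=\frac{2ab-a-b}{(a+b)(ab-1)}.\tag{7}$$
Thus $w_{\rm LP}N$ is the linear programming bound.

**Theorem 4.** *There is $\varepsilon_0=\varepsilon_0(a,b)>0$ such that the following hold with high probability.*

1. *The MDS size is at least $(w_{\rm LP}+\varepsilon_0)N$.*
2. *If $\sqrt{a-1}-\sqrt{b-1}\le1$, then $\Gamma_{\delta N}\le(w_{\rm LP}+\varepsilon)N$, for any fixed $\varepsilon>0$ and some $\delta=\delta(a,b,\varepsilon)>0$.*
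3. *If $\sqrt{a-1}-\sqrt{b-1}>1$, then $\Gamma_4\ge(w_{\rm LP}+\varepsilon_0)N$.*

*Parts 1 and 2 also hold for uniformly random $d$-regular networks, $d\ge3$, with $w_{\rm LP}=1/(d+1)$.*

The last statement gives the SoS form of the conditional result of [12].

*Proof.* Consider the local model in which exactly one node $j$ of each closed neighbourhood is occupied, chosen with probability $r(j)$. Both ends of a link are empty with probability $z=(a-1)(b-1)/(ab-1)$.

(1) By (7), a dominating set of size at most $(w_{\rm LP}+\varepsilon)N$ has $X_i=1$ at all but $O(\varepsilon N)$ nodes. Double counting shows that its densities on the two sides are $r_1+O(\varepsilon)$ and $r_2+O(\varepsilon)$. Its symmetrized star statistics are therefore within $O(\varepsilon)$ of this model.

In the configuration model, the logarithm of the expected number of labellings with given statistics is at most the sum of the star entropies minus the sum of the link entropies, plus $o(N)$. This is the standard first-moment formula (see [19] for the regular case). For our model its value per link, multiplied by $ab-1$, is
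$$\Big(1-\frac1a\Big)\ln\frac1{r_1}+\Big(1-\frac1b\Big)\ln\frac1{r_2}-(a-1)(b-1)\ln\frac1z .$$
Here $1/r_1\le(3b-1)/2\le2^{b-1}$, and similarly $1/r_2\le2^{a-1}$. Also $1/z=1+u$ with $u=\frac1{a-1}+\frac1{b-1}\le1$. Since $\ln(1+u)\ge u\ln2$, the subtracted term is at least $(a+b-2)\ln2$. The expression is therefore negative. Continuity and a union bound over the polynomially many statistics prove part 1.

(2) Let $y_j$ be the centred state of the $j$-th node along a walk. The centred states of its two ends form a basis of each $H_e$. Since centred states sum to zero on a closed neighbourhood,
$$\mathbb E[y_{j+1}\mid y_{j-1},y_j]=-\frac{y_{j-1}+y_j}{d_j-1}.$$
Put $m=(a-1)(b-1)$. The matrix for two steps of this recursion has determinant $1/m$ and trace $-(a+b-3)/m$. Its eigenvalues have modulus $m^{-1/2}$ exactly when $a+b-3\le2\sqrt m$, which is the stated condition.

In that case $\|P_\gamma\|\le C\ell m^{-\ell/4}$. There are $O(m^{\ell/2})$ walks of $\ell$ steps from a link, so $S_\ell\le C\ell^2$. Adding any noise $\varrho>0$ makes the model stable, and raises each $\mathbb E_{\nu_i}\tilde c_i$ by at most $\varrho$. Lemma 1 proves part 2.

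The arguments for parts 1 and 2 apply to regular networks on setting $a=b=d$.

(3) Brito, Dumitriu and Harris [20] proved that, with high probability, the smallest positive eigenvalue of the adjacency matrix $\mathsf A$ is at least $\sqrt{a-1}-\sqrt{b-1}-o(1)$. The spectrum is symmetric about zero, so $(\mathsf A+I)^2\ge gI$ for a constant $g>0$.

Multiply the constraint $X_i-1\ge0$ by $\sum_j(1-c_j)^2=d_i+1-X_i$, where $j$ runs over the closed neighbourhood of $i$. This gives $\tilde{\mathbb E}(X_i-1)^2\le a\,\tilde{\mathbb E}(X_i-1)$. Writing $\mathbf c=(c_i)$ and $\mathbf r=(r(i))$, we obtain
$$a\sum_i\tilde{\mathbb E}(X_i-1)\ge\tilde{\mathbb E}\|(\mathsf A+I)(\mathbf c-\mathbf r)\|^2\ge g\,\tilde{\mathbb E}\|\mathbf c-\mathbf r\|^2\ge g\,r_2^2N.$$
The last step uses $(c_i-r)^2=r^2(1-c_i)+(1-r)^2c_i$ and $r_2\le r_1\le1/2$. Equation (7) completes the proof. ∎

## 7 Discussions

The mean field theory of [1] has two signs of breakdown: BP can lose stability, and its entropy can become negative. Theorem 2 shows that SoS of small linear degree cannot use the second sign while the fixed point remains stable. Theorem 4 gives explicit stable models whose densities are attained by no dominating set, and it shows that heterogeneity of the degrees can decide whether SoS improves on linear programming.

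Several limitations should be noted. The marginals are matched approximately, and the proof gives an extremely small $\delta$. The results concern SoS certificates and do not restrict other algorithms. In Theorem 3, stability is a hypothesis. The numerical convergence reported in [1], for ER networks with $c=10$ and $x<8.22$, suggests that it holds there but does not prove it.

We have also not determined the SoS value of the MDS problem on ER networks. Lemma 1 bounds it from above by the cost of any admissible stable local model on pairs of states, and the proof allows such models to carry hidden labels as well. It remains open whether the infimum of these bounds equals the SoS value as $\delta\to0$.
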